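Claude

*Autonomous unpublished manuscript*

UDC 519.853.2

# LINEAR SEMIDEFINITE PROGRAMMING PROBLEMS: A SHORT PROOF OF STRONG DUALITY FOR THE EXPLICIT DUAL

A feasible linear semidefinite programming (SDP) problem with a finite optimal value has an explicit dual of Ramana type which attains this value without any constraint qualification. For a problem with $n$ variables and matrices of order $p$, at most $\min\{p,n\}$ auxiliary levels are needed. We give a short self-contained proof of this theorem for the dual formulated by Kostyukova and Tchemisova. The proof uses linear algebra and one separation of two convex sets. The same separation yields both the optimal multiplier and the bound on the number of levels.

***Keywords:*** linear semidefinite programming; strong duality; Ramana's dual; regularisation; separation theorem.

## Introduction

This paper concerns duality for linear semidefinite programming (SDP) problems which need not satisfy any constraint qualification (CQ).

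A dual problem has the *strong duality* property if it attains its optimal value and this value equals the primal one. For a primal problem with a finite optimal value, the Lagrangian dual has this property under the Slater condition, but can lose it otherwise. Ramana [1] constructed a larger explicit dual which needs no CQ.

Kostyukova and Tchemisova [2] derived a version $\mathrm{EDP}(k)$ of this dual, with $k$ auxiliary levels, by means of immobile indices. Their main result [2, theorem 2] concerns a problem with $n$ variables and matrices of order $p$ that has an optimal solution. It states that strong duality holds for some $k\le\min\{p,n\}$.

Ramana's dual was linked to the *facial reduction* of Borwein and Wolkowicz [3] in [4], and further proofs and generalisations appeared in [5–7]. The simplest derivations known to us are those of Lourenço and Pataki [8] and Pataki [9]. Both bring the data to a normal form, apply the Slater duality theorem to obtain an intermediate dual, and then compare that dual with Ramana's. Closest to our argument is the work of Klep and Schweighofer [10], who justify a different dual by descending through affine subspaces of the variable space.

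Our aim is to show that, for a feasible problem with a finite optimal value, one multiplier rule on an affine subspace suffices:

1) to prove strong duality without the Slater duality theorem, normal forms or an intermediate dual;

2) to obtain the bounds $k\le p$ and $k\le n$ together.

The theorem itself is known, and the contribution is the proof. No result of [1–10] is used in it. Ideas taken from these papers are credited after the proof.

## Linear semidefinite programming problem: notation and a multiplier rule

Let $\mathcal S^p$ be the space of real symmetric $p\times p$ matrices and $\mathcal S^p_+$ the cone of positive semidefinite ones. We write $B\preceq C$ if $C-B\in\mathcal S^p_+$. For square matrices, symmetric or not, put $B\bullet C:=\operatorname{trace}(BC)$.

Given $A_0,\dots,A_n\in\mathcal S^p$ and $c\in\mathbb R^n$, the primal problem is

$$\min_x\ c^\top x,\quad\text{s. t. }\ \mathcal A(x):=A_0+\sum_{j=1}^n A_jx_j\in\mathcal S^p_+. \tag{1}$$

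Let $X$ be its feasible set and $v:=\inf\{c^\top x: x\in X\}$. **Throughout the paper, $X\ne\varnothing$ and $v$ is finite.** This holds, in particular, if (1) has an optimal solution.

We need three textbook facts.

**Proposition 1.**

*1) If $S$ and $U$ are positive semidefinite, then $U\bullet S\ge0$, and $U\bullet S=0$ implies $SU=0$.*

*2) If affine functions $f_1,\dots,f_r$ on $\mathbb R^n$ have a common zero, then every affine function vanishing at all their common zeros is a linear combination of them.*

*3) For disjoint non-empty convex sets $C_1,C_2$ in a finite-dimensional space, there is a non-zero linear functional $\ell$ such that $\ell(z_1)\le\ell(z_2)$ for all $z_1\in C_1$, $z_2\in C_2$.*

Statement 1 holds because $U\bullet S$ is the squared Frobenius norm of $S^{1/2}U^{1/2}$. Statement 2 becomes the familiar fact about linear functionals when the origin is moved to a common zero. Statement 3 is the separation theorem [11, theorem 11.3].

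The following lemma is a multiplier rule of Fritz John type. Its last assertion is the key to the proof.

**Lemma 1.** *Let $M\subset\mathbb R^n$ be an affine subspace containing $X$. Then there exist $\lambda\ge0$ and $U\in\mathcal S^p_+$ such that*

$$\lambda\,(c^\top x-v)=U\bullet\mathcal A(x)\quad\forall x\in M, \tag{2}$$

*and, if $\lambda=0$, then $\mathcal A(x)U\ne0$ for some $x\in M$.*

P r o o f. Let $E\subset\mathbb R^p$ be the span of the columns of all matrices $\mathcal A(x)$, $x\in M$. Then $E^\perp$ is the common kernel of these matrices. Let $H$ be the space of symmetric matrices with columns in $E$. A matrix in $H$ vanishes on $E^\perp$, so it belongs to $\mathcal S^p_+$ as soon as its quadratic form is non-negative on $E$.

Consider the following convex subsets of $\mathbb R\times H$:

$$C_1:=\{(v-c^\top x,\ \mathcal A(x)):x\in M\},\qquad C_2:=\{(a,S):a>0,\ \ t^\top St>0\ \ \forall t\in E\setminus\{0\}\}.$$

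The set $C_2$ contains $(1,P)$, where $P$ is the orthogonal projector onto $E$. The two sets are disjoint, since a common point would give $x\in X$ with $c^\top x<v$. Hence there is a non-zero pair $(\lambda,U)\in\mathbb R\times H$ such that

$$\lambda\,(v-c^\top x)+U\bullet\mathcal A(x)\le\lambda a+U\bullet S \tag{3}$$

for all $x\in M$ and $(a,S)\in C_2$. Applying (3) to $(a+\varepsilon,S+\varepsilon P)$ and letting $\varepsilon\downarrow0$, we extend it to all $a\ge0$ and $S\in H\cap\mathcal S^p_+$.

The right-hand side of (3) is bounded below on this cone of pairs $(a,S)$, so it is non-negative there. The pairs $(1,0)$ and $(0,tt^\top)$, $t\in E$, give $\lambda\ge0$ and $U\in\mathcal S^p_+$.

The pair $(0,0)$ shows that the left-hand side of (3) is non-positive on $M$. An affine function bounded above on an affine subspace is constant there, so this side equals a constant $\gamma\le0$. For $x\in X$ we have $U\bullet\mathcal A(x)\ge0$, and thus $\gamma\ge\lambda(v-c^\top x)$. Taking the supremum over $X$ gives $\gamma\ge0$. This proves (2).

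If $\lambda=0$, then $U$ has a non-zero column. This column lies in $E$, and therefore not in the common kernel $E^\perp$. The lemma is proved.

## A regularisation based on a longest chain

Given matrices $0=U_0\preceq U_1\preceq\dots\preceq U_k$ in $\mathcal S^p$, put

$$M_m:=\{x\in\mathbb R^n:\mathcal A(x)U_m=0\},\quad m=0,\dots,k.$$

We call the sequence a *chain of length $k$* if, for $m=1,\dots,k$,

$$U_m\bullet\mathcal A(x)=0\quad\forall x\in M_{m-1},\qquad\text{and}\qquad M_m\ne M_{m-1}. \tag{4}$$

The matrix $U_0=0$ alone is a chain of length $0$, with $M_0=\mathbb R^n$.

**Lemma 2.** *Every chain satisfies $X\subset M_m$ for all $m$ and has length $k\le\min\{p,n\}$. For a chain of greatest length $k$, there exists $U\in\mathcal S^p_+$ such that*

$$c^\top x-v=U\bullet\mathcal A(x)\quad\forall x\in M_k. \tag{5}$$

P r o o f. If $x\in X\cap M_{m-1}$, then $x\in M_m$ by (4) and statement 1 of proposition 1. By induction, every $M_m$ contains $X$ and so is a non-empty affine subspace.

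Since $0\preceq U_{m-1}\preceq U_m$, we have $\ker U_m\subset\ker U_{m-1}$. Also, $x\in M_m$ means that $\mathcal A(x)$ vanishes on the range of $U_m$. Hence

$$\operatorname{range}U_{m-1}\subset\operatorname{range}U_m,\qquad M_m\subset M_{m-1}.$$

Both inclusions are strict because $M_m\ne M_{m-1}$. Counting dimensions gives $k\le p$ from the first and $k\le n$ from the second.

Now take a chain of greatest length and apply lemma 1 to $M=M_k$. Suppose that $\lambda=0$ and put $U_{k+1}:=U_k+U$. For $x\in M_k$ we have $\mathcal A(x)U_{k+1}=\mathcal A(x)U$. By lemma 1, this matrix has zero trace for every $x\in M_k$ and is non-zero for some $x\in M_k$. These are the conditions (4) for $m=k+1$, so we have a longer chain, a contradiction. Thus $\lambda>0$, and replacing $U$ by $U/\lambda$ turns (2) into (5). The lemma is proved.

## The explicit dual problem and strong duality

For an integer $k\ge0$, the dual problem $\mathrm{EDP}(k)$ of [2] is

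$$\max\ -(U+W_k)\bullet A_0,$$

$$\text{s. t. }\ (U+W_k)\bullet A_j=c_j,\quad j=1,\dots,n;\qquad U\in\mathcal S^p_+,\quad W_0=0;$$

$$(U_m+W_{m-1})\bullet A_j=0,\quad j=0,\dots,n,\quad m=1,\dots,k;$$

$$\begin{pmatrix}U_m&W_m\\W_m^\top&D_m\end{pmatrix}\in\mathcal S^{2p}_+,\quad m=1,\dots,k, \tag{6}$$

where $U_m,D_m\in\mathcal S^p$ and $W_m\in\mathbb R^{p\times p}$.

By comparing coefficients, the linear equations of this problem hold, with objective value $d$, if and only if for all $x\in\mathbb R^n$

$$(U_m+W_{m-1})\bullet\mathcal A(x)=0,\quad m=1,\dots,k;\qquad (U+W_k)\bullet\mathcal A(x)=c^\top x-d. \tag{7}$$

**Lemma 3** [weak duality]. *If a feasible solution of $\mathrm{EDP}(k)$ has objective value $d$, then $d\le c^\top x$ for all $x\in X$.*

P r o o f. Fix $x\in X$. We show by induction that $W_m\bullet\mathcal A(x)=0$. This is clear for $m=0$. If it holds for $m-1$, then $U_m\bullet\mathcal A(x)=0$ by (7). Hence the product of positive semidefinite matrices

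$$\begin{pmatrix}\mathcal A(x)&0\\0&0\end{pmatrix}\begin{pmatrix}U_m&W_m\\W_m^\top&D_m\end{pmatrix}=\begin{pmatrix}\mathcal A(x)U_m&\mathcal A(x)W_m\\0&0\end{pmatrix}$$

has zero trace. By statement 1 of proposition 1 it is the zero matrix, so $W_m\bullet\mathcal A(x)=0$. The last identity in (7) now gives $c^\top x-d=U\bullet\mathcal A(x)\ge0$. The lemma is proved.

**Theorem 1** [strong duality]. *Let problem (1) be feasible and have a finite optimal value $v$. Then there is an integer $k_*$, $0\le k_*\le\min\{p,n\}$, depending only on $A_0,\dots,A_n$, such that $\mathrm{EDP}(k_*)$ has an optimal solution with*

$$-(U+W_{k_*})\bullet A_0=v.$$

*In particular, if $x^0$ is optimal in (1), then $c^\top x^0=-(U+W_{k_*})\bullet A_0$.*

P r o o f. Let $U_0,\dots,U_{k_*}$ be a chain of greatest length. Its length does not depend on $c$. By lemma 2, $k_*\le\min\{p,n\}$ and there is $U\in\mathcal S^p_+$ satisfying (5). Define the affine functions

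$$g_m(x):=-U_{m+1}\bullet\mathcal A(x),\quad 0\le m<k_*;\qquad g_{k_*}(x):=c^\top x-v-U\bullet\mathcal A(x).$$

By (4) and (5), each $g_m$ vanishes on $M_m$, which is the non-empty set of common zeros of the entries of $\mathcal A(x)U_m$. By statement 2 of proposition 1, $g_m$ is a linear combination of these entries. That is, for some $Z_m\in\mathbb R^{p\times p}$,

$$g_m(x)=\operatorname{trace}\big(\mathcal A(x)U_mZ_m\big)\quad\forall x\in\mathbb R^n.$$

Put $W_m:=U_mZ_m$ and $D_m:=Z_m^\top U_mZ_m$. Then $W_0=0$ and $W_m\bullet\mathcal A(x)=g_m(x)$, so (7) holds with $d=v$. Condition (6) holds because

$$\begin{pmatrix}U_m&W_m\\W_m^\top&D_m\end{pmatrix}=\begin{pmatrix}I\\Z_m^\top\end{pmatrix}U_m\begin{pmatrix}I&Z_m\end{pmatrix},$$

where $I$ is the identity matrix. We have obtained a feasible solution of $\mathrm{EDP}(k_*)$ with objective value $v$. By lemma 3 it is optimal. The theorem is proved.

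Theorem 1 and lemma 3 contain the whole of [2, theorem 2]. As in [1], the primal infimum need not be attained. The next two remarks are not needed for this, but they recover other known features of Ramana's dual under the same assumptions.

*Remark 1.* One can always take $k=\min\{p-1,n\}$ (for the bound $p-1$, compare [9]). Indeed, let $k_*\ge1$ and choose $x\in M_{k_*-1}\setminus M_{k_*}$. Then $U_{k_*}\bullet\mathcal A(x)=0$ and $\mathcal A(x)U_{k_*}\ne0$. By statement 1 of proposition 1, neither $\mathcal A(x)$ nor $-\mathcal A(x)$ is positive semidefinite, so $\operatorname{rank}\mathcal A(x)\ge2$. Hence

$$k_*-1\le\operatorname{rank}U_{k_*-1}\le\dim\ker\mathcal A(x)\le p-2.$$

To pass from $k_*$ to any larger $k$, insert zero triples $(U_m,W_m,D_m)$ at the beginning of the solution.

*Remark 2.* One can also require $D_m=I$, as in [1], by a standard rescaling (compare [4; 6]). With $\|\cdot\|$ the spectral norm, put $s_{k_*+1}:=1$ and $s_m:=s_{m+1}^2\|Z_m\|^2\|U_m\|$ for $m=k_*,\dots,1$. Replacing $U_m$ by $s_mU_m$ and $W_m$ by $s_{m+1}W_m$ preserves (7). Moreover,

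$$s_{m+1}^2W_mW_m^\top\preceq s_{m+1}^2\|Z_m\|^2U_m^2\preceq s_mU_m.$$

By the Schur complement criterion, the new matrices satisfy (6) with $D_m=I$.

Several ingredients above come from earlier work. A chain is a form of facial reduction sequence [3], with the certificates accumulated as in [6]. The columns of its matrices are immobile indices in the sense of [2]. The factorisation $W_m=U_mZ_m$ and the induction in lemma 3 go back to [1; 4]. Klep and Schweighofer [10] read dual constraints as identities in $x$, remove the common kernel, and descend through affine subspaces. The separation in lemma 1 is modelled on the classical proof of the Slater duality theorem.

The simplification comes from separating in $\mathbb R\times H$, so that the objective function is included and the common kernel on the *current* subspace is excluded. A multiplier with $\lambda>0$ then solves the dual problem. A multiplier with $\lambda=0$ both enlarges the range of $U_k$ and shrinks $M_k$. This makes the following steps of the earlier proofs unnecessary.

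• The proof in [2] applies optimality conditions of semi-infinite programming to a sequence of auxiliary problems. A step of that procedure need not reduce the dimension in $x$. To reach the bound $n$, the steps are afterwards grouped by rank and their multipliers are recomputed.

• The proof in [8] quotes conic strong duality under the Slater condition and uses it twice, for the reducing certificates and for an intermediate dual. It also needs a slack matrix of maximum rank, successive rescalings of the data, and the invariance of Ramana's dual under rescaling. Its theorem has $p$ levels and does not include the bound $n$.

• The proof in [9], written for problems in equality form, uses a theorem of the alternative, a rank revealing reformulation, the Slater duality theorem and an intermediate dual. Its main theorem has $p-1$ levels.

• The argument in [10] treats feasible sets with and without interior points separately. It proves that a cone is closed in the first case and constructs a sum of squares certificate in the second.

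## Conclusion

For a feasible linear SDP problem with a finite optimal value, we have proved strong duality for the explicit dual of [2], with at most $\min\{p,n\}$ levels and without any CQ. The proof takes a longest chain, separates two convex sets over its last affine subspace, and reads off the dual variables by linear algebra. It relies only on the three facts in proposition 1.
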